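# A Short Proof of the Robustness of the Robust-BD Wald-Type Test for Varying-Dimensional General Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guo and Zhang (2018) expanded the asymptotic level and power of the Wald-type test based on robust Bregman divergence (robust-BD), when a fraction $\epsilon/\sqrt n$ of the data is contaminated and the number $p_n$ of covariates satisfies $p_n^6/n\to0$. We give a short, self-contained proof of their two theorems. The estimating equation is linearized once, at the true parameter, so that the contamination enters only as a shift in the mean of the score. The proof needs only $p_n^5/n\to0$ and a subset of their regularity conditions: a smooth loss with bounded $\psi$-function, bounded true coefficients and covariates (including the contaminating covariates), and eigenvalue lower bounds for two moment matrices. It gives the rejection probability up to $o(1)$ for every fixed $\epsilon$. Under their moment condition on the contamination, both expansions follow with explicit remainders. The power expansion has constant coefficients, as in their statement, when the nominal noncentrality parameter has a finite limit.

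**Keywords:** Bregman divergence; contraction mapping; diverging dimension; influence function; shrinking contamination; Wald-type test

## 1. Introduction

A test is locally robust if contaminating a small fraction of the data changes its level and power only slightly. The usual setting lets that fraction shrink at the rate $n^{-1/2}$; see Rieder [4] and Hampel et al. [3]. For a fixed number of parameters, Heritier and Ronchetti [5] expressed the resulting changes through the influence function of the underlying M-estimator, and Cantoni and Ronchetti [6] treated generalized linear models. Ghosh et al. [7] (Theorem 3) showed that Wald-type statistics based on density power divergence have a noncentral chi-squared limit, with a shift that is affine in the amount of contamination.

For a diverging number $p_n$ of covariates, Zhang et al. [2] introduced the robust-BD Wald-type test and derived its distribution for uncontaminated data when $p_n^5/n\to0$. Guo and Zhang [1] then established the stability of its level and power when $p_n^6/n\to0$. Theirs is the only proof of these results that we know. It centers the estimator at the parameter value fitted to the contaminated population. That value has to be located, three covariance matrices have to be compared, and the fitted value has to be differentiated three times in $\epsilon$. The argument occupies nine lemmas.

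This paper shows that the contaminated population parameter is not needed. At the *true* parameter, the mean of the score is exactly linear in $\epsilon$. One matrix estimate on a ball of radius $n^{-2/5}$ then gives the existence of the estimator, its linear expansion and the consistency of its estimated covariance. Under a subset of the conditions of [1] and $p_n^5/n\to0$, we obtain the following.

- Proposition 1 gives the rejection probability up to $o(1)$ for each fixed $\epsilon$.
- With the moment condition of [1] on the contamination, Theorems 1 and 2 follow by Taylor's formula for a fixed function. They contain Theorems 1 and 2 of [1], where the nominal noncentrality in the latter is understood to have a finite limit.

In particular, the extra power of $p_n$, which [1] attributes to the contamination, is unnecessary. We do not claim that the exponent 5 is optimal; for linear models under other design conditions, much faster growth is allowed [13].

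The ingredients are classical. The form of Proposition 1 is that of the fixed-dimensional results cited above. Locating a root of an estimating equation by the inverse function theorem goes back to Foutz [8], and was extended to growing dimension by Strawderman and Tsiatis [9]. The contraction argument that we use appears in Yuan and Jennrich [10] and Kuchibhotla [11] (Theorem 2.1). For the influence function of a locally selected root, see Clarke [12]. The moment bounds are of the same elementary kind as in [1,2]. Our contribution is to arrange these ideas into a short proof. We use no result of [1] or [2].

Section 2 recalls the model and the test, and Section 3 states the results. Appendix A contains the conditions and all proofs, and Appendix B lists the notation.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $E_K$ is expectation under $K$. The letter $C$ denotes finite constants that do not depend on $n$.

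## 2. Review of the Robust-BD Estimator and Test

Let $Z=(X^T,Y)^T$ with $X\in\mathbb R^{p_n}$, and put $\tilde X=(1,X^T)^T$ and $d=p_n+1$. Under the model distribution $K_{n,0}$,
$$
m(x)=E(Y\mid X=x)=F^{-1}(\tilde x^T\beta_{n,0}),\qquad \operatorname{var}(Y\mid X=x)=V(m(x)),
$$
where the link $F$ and the variance function $V$ are known.

Given a concave function $q$ and a bounded odd function $\psi$, the robust-BD loss of [2] is
$$
\rho_q(y,\mu)=\int_y^\mu\psi(r(y,u))\,q''(u)\sqrt{V(u)}\,du-G(\mu),\qquad r(y,\mu)=\frac{y-\mu}{\sqrt{V(\mu)}}.
$$
The correction $G$ satisfies $G'=G_1'q''\sqrt V$, where
$$
G_1'(m(x))=E\{\psi(r(Y,m(x)))\mid X=x\}. \tag{1}
$$
Write $\ell_j(y;\theta)=\partial^j\rho_q(y,F^{-1}(\theta))/\partial\theta^j$. With $\mu=F^{-1}(\theta)$,
$$
\ell_1(y;\theta)=\{\psi(r(y,\mu))-G_1'(\mu)\}\,q''(\mu)\sqrt{V(\mu)}/F'(\mu). \tag{2}
$$
For a weight function $w\ge0$, the score is
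$$
s(z;\beta)=\ell_1(y;\tilde x^T\beta)\,w(x)\,\tilde x .
$$
By (1) and (2),
$$
E_{K_{n,0}}s(Z;\beta_{n,0})=0. \tag{3}
$$

As in [1], $T(K)$ is the solution of $E_Ks(Z;\beta)=0$ nearest to $\beta_{n,0}$. The estimator is $\hat\beta=T(\mathbb K_n)$, where $\mathbb K_n$ is the empirical distribution of an i.i.d. sample $Z_1,\dots,Z_n$. Define
$$
\hat H_n(\beta)=\frac1n\sum_{i=1}^n\ell_2(Y_i;\tilde X_i^T\beta)\,w(X_i)\tilde X_i\tilde X_i^T,\qquad
\hat\Omega_n(\beta)=\frac1n\sum_{i=1}^ns(Z_i;\beta)s(Z_i;\beta)^T,
$$
and abbreviate $\hat H_n=\hat H_n(\hat\beta)$ and $\hat\Omega_n=\hat\Omega_n(\hat\beta)$.

Let $k$ be fixed, and let $A_n$ be a $k\times d$ matrix such that $A_nA_n^T$ has a positive definite limit. The hypothesis $H_0:A_n\beta_{n,0}=g_0$ is tested with
$$
W_n=n(A_n\hat\beta-g_0)^T\big(A_n\hat H_n^{-1}\hat\Omega_n\hat H_n^{-1}A_n^T\big)^{-1}(A_n\hat\beta-g_0).
$$
The test rejects when $W_n>\eta$, where $\eta$ is the $1-\alpha_0$ quantile of $\chi^2_k$. If $\hat\beta$ or one of the inverses is undefined, $W_n$ may be given any value. The proof shows that this event has probability tending to zero.

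## 3. Robustness Properties of $W_n$

Fix $\epsilon\ge0$ and a contaminating distribution $J$, which may depend on $n$. The sample is drawn from
$$
K_{n,\epsilon}=(1-\epsilon/\sqrt n)K_{n,0}+(\epsilon/\sqrt n)J.
$$
The population matrices are
$$
H_n=E_{K_{n,0}}\{\ell_2(Y;\tilde X^T\beta_{n,0})w(X)\tilde X\tilde X^T\},\qquad
\Omega_n=E_{K_{n,0}}\{s(Z;\beta_{n,0})s(Z;\beta_{n,0})^T\},
$$
and $U_n=A_nH_n^{-1}\Omega_nH_n^{-1}A_n^T$. With $\Delta_z$ the point mass at $z$, Lemma A2 shows that the influence function of $T$ is
$$
\mathrm{IF}(z;T,K_{n,0}):=\frac{\partial}{\partial t}T\big((1-t)K_{n,0}+t\Delta_z\big)\Big|_{t=0+}=-H_n^{-1}s(z;\beta_{n,0}). \tag{4}
$$
Set
$$
b_n=U_n^{-1/2}A_nE_J\{\mathrm{IF}(Z;T,K_{n,0})\},\qquad \Pi(\delta)=P\{\chi^2_k(\delta)>\eta\},
$$
where $\delta$ is the noncentrality parameter. Thus $\Pi(0)=\alpha_0$.

**Proposition 1.** *Assume Conditions A and B of Appendix A and $p_n^5/n\to0$. For each fixed $\epsilon\ge0$, under $K_{n,\epsilon}$,*
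$$
P(W_n>\eta)-\Pi(\|h_n\|^2)\to0,\qquad\text{where}\quad h_n=\sqrt n\,U_n^{-1/2}(A_n\beta_{n,0}-g_0)+\epsilon b_n .
$$

### 3.1. Level under Contamination

**Theorem 1.** *Assume Conditions A and B, $p_n^5/n\to0$ and $\sup_nE_J\|w(X)\tilde X\|<\infty$. Then*
$$
D=\limsup_{n\to\infty}\|b_n\|^2<\infty .
$$
*Under $H_0$, the level $\alpha(K_{n,\epsilon})=P(W_n>\eta)$ satisfies $\limsup_n\alpha(K_{n,\epsilon})=\Pi(\epsilon^2D)$ for every $\epsilon\ge0$. Consequently, with $\mu_k=\Pi'(0)$,*
$$
\Big|\limsup_{n\to\infty}\alpha(K_{n,\epsilon})-\alpha_0-\epsilon^2\mu_kD\Big|\le\tfrac14\epsilon^4D^2 .
$$

This contains Theorem 1 of [1], in which the remainder is $o(\epsilon^2)$.

### 3.2. Power under Contamination

For a fixed $c\in\mathbb R^k$, consider the alternatives $H_{1n}:A_n\beta_{n,0}-g_0=n^{-1/2}c$. Put
$$
\delta_n=c^TU_n^{-1}c,\qquad B_n=2c^TU_n^{-1}A_nE_J\{\mathrm{IF}(Z;T,K_{n,0})\}.
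$$

**Theorem 2.** *Under the assumptions of Theorem 1 and $H_{1n}$, the power $\gamma(K_{n,\epsilon})=P(W_n>\eta)$ satisfies*
$$
\limsup_{n\to\infty}\big|\gamma(K_{n,\epsilon})-\Pi(\delta_n)-\epsilon\,\Pi'(\delta_n)B_n\big|\le\tfrac12\epsilon^2D. \tag{5}
$$
*If $\delta_n\to\delta_0<\infty$, then $B=\liminf_nB_n$ is finite and, with $\gamma_0=\Pi(\delta_0)$ and $\nu_k=\Pi'(\delta_0)$,*
$$
\Big|\liminf_{n\to\infty}\gamma(K_{n,\epsilon})-\gamma_0-\epsilon\nu_kB\Big|\le\tfrac12\epsilon^2D. \tag{6}
$$

Inequality (6) contains Theorem 2 of [1], in which the remainder is $o(\epsilon)$. That theorem treats the nominal power and $\nu_k$ as constants, and we make this explicit by letting $\delta_n$ converge. Inequality (5) covers the reading in which they vary with $n$, and needs no assumption on $\delta_n$.

Because the remainders depend on $J$ only through $D$, worst cases over point masses follow at once.

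**Corollary 1.** *Assume Condition A, $p_n^5/n\to0$, $\sup_x\|w(x)x\|\le C$ and $\sup_\mu|q''(\mu)\sqrt{V(\mu)}/F'(\mu)|\le C$. Let $\mathcal Z$ be a nonempty set of sequences $z_n=(x_n^T,y_n)^T$, each with $\sup_n\|x_n\|_\infty<\infty$, and take $J=\Delta_{z_n}$. Then $\sup_{\mathcal Z}D<\infty$ and, under $H_0$,*
$$
\sup_{\mathcal Z}\limsup_{n\to\infty}\alpha(K_{n,\epsilon})=\alpha_0+\epsilon^2\mu_k\sup_{\mathcal Z}D+O(\epsilon^4).
$$
*Under $H_{1n}$ with $\delta_n\to\delta_0<\infty$, the quantity $\inf_{\mathcal Z}B$ is finite and*
$$
\inf_{\mathcal Z}\liminf_{n\to\infty}\gamma(K_{n,\epsilon})=\gamma_0+\epsilon\nu_k\inf_{\mathcal Z}B+O(\epsilon^2).
$$

Constant sequences in fixed dimension give parts (i) of Corollaries 1 and 2 of [1]. The set of all admissible sequences gives parts (ii).

## Appendix A. Conditions and Proofs of the Main Results

The following conditions come from [1], and we keep their labels.

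**Condition A.**

- A0. $\sup_n\|\beta_{n,0}\|_1<\infty$.
- A1. The weight $w$ is bounded. The function $\psi$ is odd and twice differentiable, and $\psi(r)$, $\psi'(r)$, $r\psi'(r)$, $\psi''(r)$, $r\psi''(r)$ and $r^2\psi''(r)$ are bounded. The function $V$ is positive and of class $C^2$.
- A2. $q$ is of class $C^4$ with $q''<0$, and $G_1$ is of class $C^3$.
- A3. $F$ is a monotone bijection of class $C^3$ from the open interval of admissible means onto $\mathbb R$, and $F'\neq0$.
- A4. $\|X\|_\infty\le C$ almost surely under $K_{n,0}$.
- A7. The smallest eigenvalue of $H_n$ is at least a positive constant.
- A8. The smallest eigenvalue of $\Omega_n$ is at least a positive constant.

**Condition B.**

- B4. $\|X\|_\infty\le C$ almost surely under $J$.

Conditions A5 and A9 of [1] are not used. Their Condition A6, which keeps the means bounded near $\beta_{n,0}$, follows from A0 and A3. For a link that is not onto $\mathbb R$, the proofs of Proposition 1 and the theorems are unchanged provided these means stay in a fixed compact subinterval of the domain of $F$.

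Below we drop the index $n$ from $A_n,H_n,\Omega_n,U_n,\hat H_n,\hat\Omega_n$, and write $\beta_0$ and $K_0$ for $\beta_{n,0}$ and $K_{n,0}$.

**Lemma A1** (bounded derivatives). *Under A1–A3, for each compact interval $\Theta$, the functions $\ell_1,\ell_2,\ell_3$ are bounded uniformly in $y$ and $\theta\in\Theta$.*

**Proof.** The mean $\mu=F^{-1}(\theta)$ ranges over a compact interval. We have $\partial r/\partial\mu=-V^{-1/2}-rV'/(2V)$. Hence $\partial r/\partial\mu$ and $\partial^2r/\partial\mu^2$ are affine in $r$, with bounded coefficients. By A1, $\psi(r(y,\mu))$ and its first two $\mu$-derivatives are therefore bounded. The other functions in (2), and $F^{-1}$ itself, are of class $C^2$ and do not involve $y$. $\square$

**Lemma A2** (influence function). *Under Condition A, formula (4) holds for every $n$ and $z$.*

**Proof.** Fix $n$ and $z$, and let $\Psi(t,\beta)=(1-t)E_{K_0}s(Z;\beta)+t\,s(z;\beta)$. By Lemma A1, A4 and dominated convergence, $\Psi$ is of class $C^1$. At $(0,\beta_0)$, (3) gives $\Psi=0$ and $\partial_t\Psi=s(z;\beta_0)$, while $\partial_\beta\Psi=H$ is invertible.

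By the implicit function theorem, for all small $t$ the function $\Psi(t,\cdot)$ has exactly one zero $\beta(t)$ in a fixed ball centered at $\beta_0$, and $\beta'(0)=-H^{-1}s(z;\beta_0)$. This zero is the one nearest to $\beta_0$, so it equals $T((1-t)K_0+t\Delta_z)$. $\square$

**Proof of Proposition 1.** Let
$$
\mathcal B=\{\beta:\|\beta-\beta_0\|\le n^{-2/5}\},\qquad S(\beta)=\frac1n\sum_{i=1}^ns(Z_i;\beta),\qquad s_J=E_Js(Z;\beta_0).
$$
The growth condition says that $d=o(n^{1/5})$. By A0, A4 and B4, almost surely under both $K_0$ and $J$,
$$
\|\tilde X\|\le C\sqrt d,\qquad \sup_{\beta\in\mathcal B}|\tilde X^T\beta|\le C+C\sqrt d\,n^{-2/5}\le C .
$$
So Lemma A1 applies throughout $\mathcal B$. In particular, $\|s(Z;\beta_0)\|\le C\sqrt d$.

*Step 1: the matrix estimate.* We claim that
$$
\kappa_n:=\sup_{\beta\in\mathcal B}\big\{\|\hat H(\beta)-H\|+\|\hat\Omega(\beta)-\Omega\|\big\}=o_P(n^{-1/10}). \tag{A1}
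$$
Both sample matrices are averages of $M(Z;\beta)=f(Z;\tilde X^T\beta)\tilde X\tilde X^T$, with $f=\ell_2w$ or $f=\ell_1^2w^2$. In both cases $f$ is bounded and Lipschitz in its last argument, and so $\|M\|_F\le Cd$. We pass from the sample average to $E_{K_0}M(Z;\beta_0)$ in three moves.

- Replacing $\beta\in\mathcal B$ by $\beta_0$ changes each term by at most $Cd^{3/2}n^{-2/5}$.
- Replacing the average at $\beta_0$ by its $K_{n,\epsilon}$-expectation costs $O_P(d/\sqrt n)$, because the mean squared Frobenius error is at most $Cd^2/n$.
- Replacing $K_{n,\epsilon}$ by $K_0$ costs at most $C\epsilon d/\sqrt n$.

Since $d=o(n^{1/5})$, all three errors are $o_P(n^{-1/10})$. This proves (A1).

*Step 2: the root and its linear expansion.* By (3),
$$
E_{K_{n,\epsilon}}s(Z;\beta_0)=\epsilon s_J/\sqrt n. \tag{A2}
$$
Adding the squared mean and the variance gives $E\|S(\beta_0)\|^2\le C(1+\epsilon^2)d/n$. Hence $\|S(\beta_0)\|=o_P(n^{-2/5})$. The Jacobian of $S$ is $\hat H(\beta)$, so the mean value inequality gives
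$$
\|S(\beta)-S(\beta')-H(\beta-\beta')\|\le\kappa_n\|\beta-\beta'\|,\qquad\beta,\beta'\in\mathcal B. \tag{A3}
$$

Let $\Phi(\beta)=\beta-H^{-1}S(\beta)$, and recall that $\|H^{-1}\|\le C$ by A7. With probability tending to one, $\Phi$ is $\frac12$-Lipschitz on $\mathcal B$ and moves the center of $\mathcal B$ by at most half the radius. It is then a contraction of $\mathcal B$ into itself, so by Banach's fixed point theorem $S$ has exactly one zero in $\mathcal B$. This zero is the one nearest to $\beta_0$, and is therefore $\hat\beta$. Taking $(\beta,\beta')=(\hat\beta,\beta_0)$ in (A3) and using $\kappa_nn^{-2/5}=o_P(n^{-1/2})$, we obtain
$$
\sqrt n\,H(\hat\beta-\beta_0)=-\sqrt n\,S(\beta_0)+o_P(1). \tag{A4}
$$

*Step 3: the shifted normal limit.* For large $n$, the matrix $A$ has rank $k$, so $U$ is positive definite. Put $L=U^{-1/2}AH^{-1}$. The definition of $U$, Condition A8 and (4) give, in turn,
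$$
L\Omega L^T=I_k,\qquad \|L\|\le\lambda_{\min}(\Omega)^{-1/2}\le C,\qquad b_n=-Ls_J. \tag{A5}
$$
Multiplying (A4) by $L$ and using (A2), we get
$$
v_n:=\sqrt n\,U^{-1/2}(A\hat\beta-g_0)=h_n+\xi_n+o_P(1),\qquad \xi_n=-\sqrt n\,L\{S(\beta_0)-ES(\beta_0)\}. \tag{A6}
$$
The vector $\xi_n\in\mathbb R^k$ is a sum of $n$ independent centered terms, each of norm at most $C\sqrt{d/n}\to0$. By (A2) and the third move of Step 1, its covariance is
$$
L\{\Omega+O(d/\sqrt n)-\epsilon^2s_Js_J^T/n\}L^T\to I_k .
$$
These two facts are sufficient for the Lindeberg–Feller theorem [14] (Proposition 2.27), so $\xi_n$ converges in law to $N(0,I_k)$.

*Step 4: studentization.* By (A1) and A7, $\|\hat H^{-1}\|=O_P(1)$. Put $\hat L=U^{-1/2}A\hat H^{-1}$. Then
$$
\hat L-L=L(H-\hat H)\hat H^{-1}=o_P(n^{-1/10}).
$$
Since $\|\Omega^{1/2}\|\le C\sqrt d=o(n^{1/10})$, it follows that $\hat L\Omega^{1/2}=L\Omega^{1/2}+o_P(1)$. The rows of $L\Omega^{1/2}$ are orthonormal by (A5). Hence
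$$
\hat L\hat\Omega\hat L^T=(\hat L\Omega^{1/2})(\hat L\Omega^{1/2})^T+\hat L(\hat\Omega-\Omega)\hat L^T=I_k+o_P(1),
$$
and therefore
$$
W_n=v_n^T(\hat L\hat\Omega\hat L^T)^{-1}v_n=\{1+o_P(1)\}\,\|h_n+\xi_n+o_P(1)\|^2 .
$$

Every subsequence has a further subsequence along which either $h_n\to h\in\mathbb R^k$ or $\|h_n\|\to\infty$. In the first case, $P(W_n>\eta)$ and $\Pi(\|h_n\|^2)$ both tend to $\Pi(\|h\|^2)$, by Slutsky's lemma. In the second case, both tend to 1. $\square$

**Remark A1.** Lemmas A4 and A5 of [1] use a positive lower bound for the eigenvalues of $U$. Conditions A7–A9 of [1] do not by themselves supply one: if $H=\Omega=I_d+\mathbf 1\mathbf 1^T$ and $A=\mathbf 1^T/\sqrt d$, then $U=1/(d+1)$. Working with $L$ makes such a bound unnecessary.

**Proof of Theorem 1.** By (A5) and Lemma A1, $\|b_n\|\le C\,E_J\|w(X)\tilde X\|$, so $D<\infty$.

Write $\Pi_j(\delta)=P\{\chi_j^2(\delta)>\eta\}$. Differentiating the Poisson mixture
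$$
\Pi_j(\delta)=\sum_{i\ge0}e^{-\delta/2}\frac{(\delta/2)^i}{i!}\,\Pi_{j+2i}(0)
$$
gives $\Pi_j'=(\Pi_{j+2}-\Pi_j)/2$. Hence $\Pi'\ge0$ and $|\Pi''|\le1/2$.

Under $H_0$ we have $h_n=\epsilon b_n$. Since $\Pi$ is continuous and nondecreasing, Proposition 1 gives $\limsup_n\alpha(K_{n,\epsilon})=\Pi(\epsilon^2D)$. Taylor's formula for $\Pi$ at 0 gives the stated bound. $\square$

**Proof of Theorem 2.** Let $N\sim N(0,I_k)$ and $g(h)=\Pi(\|h\|^2)=P(\|N+h\|^2>\eta)$. For a unit vector $u$, differentiating the normal density twice gives
$$
u^T\nabla^2g(h)\,u=E\big[\{(u^TN)^2-1\}\,\mathbf 1\{\|N+h\|^2>\eta\}\big]\in[-1,1].
$$
Under $H_{1n}$ we have $h_n=a_n+\epsilon b_n$ with $a_n=U^{-1/2}c$. Moreover,
$$
g(a_n)=\Pi(\delta_n),\qquad \nabla g(a_n)^Tb_n=2\Pi'(\delta_n)\,a_n^Tb_n=\Pi'(\delta_n)B_n .
$$
Taylor's formula for $g$ at $a_n$ has remainder at most $\epsilon^2\|b_n\|^2/2$, so Proposition 1 gives (5).

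If $\delta_n\to\delta_0<\infty$, then $|B_n|\le2\sqrt{\delta_n}\,\|b_n\|$ is bounded. Thus
$$
\Pi(\delta_n)+\epsilon\Pi'(\delta_n)B_n=\gamma_0+\epsilon\nu_kB_n+o(1).
$$
Since $\nu_k\ge0$, taking lower limits gives (6). $\square$

**Proof of Corollary 1.** Each sequence in $\mathcal Z$ satisfies B4 and the moment condition of Theorem 1. By (1), $|G_1'(m(x))|\le\sup|\psi|$. So (2) and the two additional assumptions bound $\|s(z;\beta_0)\|$ uniformly in $n$ and $z$. By (A5), $D$ is bounded over $\mathcal Z$, and so is $|B|\le2\sqrt{\delta_0D}$ in the power case. The remainders in Theorems 1 and 2 are therefore uniform over $\mathcal Z$. Since $\mu_k,\nu_k\ge0$, we may take the supremum and the infimum. $\square$

## Appendix B. Notation

- $d=p_n+1$: number of parameters
- $\ell_j$: $j$th derivative of the loss in the linear predictor, written $\mathrm p_j$ in [1]
- $s$: score vector, written $\boldsymbol\psi_{\mathrm{RBD}}$ in [1]
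- $\beta_{n,0}$: true parameter, written $\tilde{\boldsymbol\beta}_{n,0}$ in [1]
- $\Pi(\delta)$: noncentral rejection probability, written $1-H_k(\eta_{1-\alpha_0};\delta)$ in [1]
- $\gamma(K_{n,\epsilon})$, $\gamma_0$: power and nominal power, written $\beta(K_{n,\epsilon})$, $\beta_0$ in [1]
- $b_n$: standardized shift per unit of contamination
- $h_n$: total standardized shift in Proposition 1
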